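# Pricing of American options on arbitrarily many stocks with unknown correlations: dimension-free rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider American options on $d$ correlated stocks whose covariance matrix has to be estimated from $n$ observed returns, where $d$ may be much larger than $n$. Our main result concerns the Black–Scholes model with known individual volatilities, unknown correlations and $N$ equidistant exercise dates. In the worst case over all measurable payoffs of the current prices with values in $[0,1]$, the minimax error of estimating the price is of exact order
$$\min\{1,\ \log\log(16N)/\sqrt n\}$$
for every $d\ge2$, with constants that do not depend on $d$. The upper bound holds for all continuation values as well. It is attained by solving the stopping problem in a model driven by a Brownian motion on a sphere.

Plugging in the sample covariance matrix fails in this generality. For Lipschitz basket payoffs we show that it attains the rate $n^{-1/2}$ uniformly in $d$ and $N$, even if the volatilities are only known to be bounded. For diffusion models whose known coefficients and bounded payoff satisfy an averaged Lipschitz condition, $n$ observations of the driving noise give the rate $\sqrt{\log n/n}$, again uniformly in $d$. The results concern the statistical error, not the computing time.

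*AMS classification:* Primary 91G20, 60G40, 62C20; secondary 62H12, 60J60.

*Key words and phrases:* American options, basket options, curse of dimensionality, historical volatility, minimax rate of convergence, optimal stopping.

## 1 Introduction

The price of an American option on a basket of stocks depends on the correlations between all of these stocks. For $d$ stocks there are $d(d-1)/2$ correlations, and they are usually estimated from a few hundred daily returns. If there are more stocks than days, the sample covariance matrix is singular, and the fitted model does not resemble the true one. It is then unclear whether the data determine the price at all.

In this paper we mainly consider the Black–Scholes model
$$X_t=x_0\cdot\exp(bt+\sigma W_t),\qquad \Sigma=\sigma\sigma^\top,\qquad b_i=r-\Sigma_{ii}/2. \tag{1}$$
Here $W$ is a $d$-dimensional Wiener process, $\sigma$ is a $d\times d$ matrix, $r\ge 0$ is the interest rate, and products and exponentials of vectors are taken componentwise. Let $0=t_0<t_1<\dots<t_N=T$ be the exercise dates and let $f_j\ge0$ be the discounted payoff function at time $t_j$. The continuation values are $q_N=0$ and
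$$q_j(x)=\sup_{\tau}\mathbf E\{f_\tau(X_{t_\tau})\mid X_{t_j}=x\},$$
where $\tau$ runs through the stopping times with values in $\{j+1,\dots,N\}$. The price is
$$V_0=V_0(\Sigma)=\max\{f_0(x_0),q_0(x_0)\}.$$

For a given model, continuation values can be computed by regression on simulated paths. This was proposed by Tsitsiklis and Van Roy (1999) and Longstaff and Schwartz (2001), and analyzed, e.g., by Egloff (2005) and Zanger (2020). Our starting point is Kohler and Krzyżak (2009), who develop a general theory of such estimates with options on several correlated stocks in mind. Their rates require smoothness of the $q_j$, and they deteriorate with $d$ unless a Fourier condition is imposed. In their application, model (1) is fitted to three stocks observed on 756 days and is then treated as exact. Later work on the curse of dimensionality in optimal stopping, such as Goldberg and Chen (2018) and Gonon (2024), also takes the model as given.

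The general tools for the error of the fitted model do not cover our situation. Stability results in adapted Wasserstein distances (Backhoff-Veraguas et al. (2020)) require the fitted process to be close to the true one. Koltchinskii (2022) obtains the rate $n^{-1/2}$ for $s$-smooth functionals of a covariance operator of effective rank at most $n^\alpha$, where $\alpha<1$ and $s\ge1/(1-\alpha)$. Here the effective rank is unrestricted, and $V_0(\Sigma)$ need not be differentiable. The comparison bounds of Chernozhukov, Chetverikov and Kato (2015) depend only logarithmically on $d$, but concern the maximum of one Gaussian vector.

In this article we show that, for bounded payoffs and known individual volatilities, the minimax rate does not depend on the number of stocks. No smoothness of the payoff and no sparsity, factor structure or invertibility of $\Sigma$ is needed. For equidistant dates, $N$ enters only through a factor $\log\log(16N)$, and this factor cannot be avoided. Under Lipschitz conditions we also obtain dimension-free rates for the usual plug-in estimate and for more general diffusions.

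Several ingredients have earlier sources. Ghazi, Kamath and Raghavendra (2018) use the map $h\mapsto h(G\theta)$, with a Gaussian matrix $G$ and a unit vector $\theta$, to reduce the dimension of low-degree polynomials. Their bounds depend on the degree. Our key lemma compares generators under this map uniformly over all degrees. For $n=2$ our fitted process is essentially the fake Brownian motion of Oleszkiewicz (2008). For European options our estimate is a classical Rao–Blackwell estimate (cf. Ghurye and Olkin (1969)). Lemma 3 uses the argument behind the level-$k$ inequalities (O'Donnell (2014), Chapter 9). The proof of Theorem 4 borrows from the uncertain volatility model of Avellaneda, Levy and Parás (1995) and from the perturbation of coefficients in Krylov (2000).

**1.1 Notation.** We write $|x|$ for the Euclidean norm, $\|C\|_F$ for the Frobenius norm, $z_+=\max\{z,0\}$, and $\|Y\|_2=(\mathbf EY^2)^{1/2}$ for a real random variable $Y$. The standard normal distribution on $\mathbb R^d$ is $\gamma$, and $\operatorname{sd}(h)$ is the standard deviation of $h$ under $\gamma$. The unit sphere $S^{n-1}\subset\mathbb R^n$ carries the uniform probability measure $d\theta$ and the Laplace–Beltrami operator $\Delta_S$. A Gaussian matrix has independent standard normal entries. We set
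$$\operatorname{ll}(z)=\log\log(16z),$$
which exceeds one for $z\ge1$. The letter $c$ denotes positive constants which may change from line to line. They are absolute unless a dependence is indicated.

**1.2 Outline of the paper.** Section 2 defines the estimates, Section 3 states the results, and Section 4 contains the proofs of the theorems.

## 2 Definition of the estimates

The data are independent $N(0,\Sigma)$ vectors $\xi_1,\dots,\xi_n$. Such vectors are obtained from $n+1$ log returns over disjoint periods of equal length, whatever the constant historical drift is. One applies an orthogonal $(n+1)\times(n+1)$ matrix whose last row is constant, drops the last vector and rescales. Set
$$\Xi=(\xi_1,\dots,\xi_n)\in\mathbb R^{d\times n},\qquad \hat\Sigma=\Xi\Xi^\top/n .$$

The *plug-in estimate* is $V_0(\hat\Sigma)$. It replaces $\sigma W_t$ by $\Xi B_t/\sqrt n$, where $B$ is an $n$-dimensional Wiener process. Our main estimate removes the fluctuations of the length of $B_t$. Let $(\theta_s)_{s\in\mathbb R}$ be the stationary Markov process on $S^{n-1}$ with generator $\Delta_S/(n-1)$, independent of the data, and put
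$$U_t=\sqrt t\;\theta_{(\log t)/2}\qquad(t>0).$$
Since $|U_t|^2=t$, the unconditional distribution of $\Xi U_t$ is exactly $N(0,t\Sigma)$. Define $\hat q_{n,N}=0$ and
$$\hat q_{n,j}(x)=\sup_\tau\mathbf E\Big\{f_\tau\Big(x\cdot\exp\big(b(t_\tau-t_j)+\Xi U_{t_\tau-t_j}\big)\Big)\,\Big|\,\Xi\Big\}, \tag{2}$$
where $\tau$ runs through the $\{j+1,\dots,N\}$-valued stopping times of $(U_{t_k-t_j})_{k>j}$. The estimate of the price is
$$\hat V_n=\max\{f_0(x_0),\hat q_{n,0}(x_0)\}.$$
It uses the variances $\Sigma_{ii}$ through $b$, but no other information about $\Sigma$. It has no tuning parameter.

For other dynamics and for path-dependent payoffs we use a variant. Let $\eta_1,\dots,\eta_N$ be independent with distribution $\gamma$. Assume that the discounted payoff at date $j$ is $F_j(\sigma\eta_1,\dots,\sigma\eta_j)$ for a known function $F_j$, which contains both the dynamics and the contract. The price is
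$$V=\sup_\tau\mathbf E F_\tau(\sigma\eta_1,\dots,\sigma\eta_\tau). \tag{3}$$
Independently of the data, choose $\vartheta_1,\dots,\vartheta_N\in S^{n-1}$ successively, each uniformly among the unit vectors orthogonal to its predecessors. Define
$$\check V_n=\sup_\tau\mathbf E\{F_\tau(\Xi\vartheta_1,\dots,\Xi\vartheta_\tau)\mid\Xi\}, \tag{4}$$
where $\tau$ runs through the $\{0,\dots,N\}$-valued stopping times of $(\vartheta_j)$.

## 3 Theoretical results

### 3.1 Main result

**Theorem 1.** *Consider model (1) with arbitrary $d$ and $\Sigma$, where the variances $\Sigma_{ii}$ are known. Let $n\ge10$, and let $f_0,\dots,f_N$ be measurable with values in $[0,L]$. Then for all $j<N$ and all $x\in(0,\infty)^d$*
$$\|\hat q_{n,j}(x)-q_j(x)\|_2\le\frac{126\,L}{\sqrt n}\cdot\operatorname{ll}\Big(\frac{T-t_j}{t_{j+1}-t_j}\Big).$$
*In particular, for equidistant exercise dates both*
$$\mathbf E|\hat V_n-V_0|^2\qquad\text{and}\qquad\max_j\,\mathbf E\int|\hat q_{n,j}(x)-q_j(x)|^2\,\mathbf P_{X_{t_j}}(dx)$$
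*are bounded by $c\,L^2\min\{1,\operatorname{ll}(N)^2/n\}$.*

The dependence on $n$ and $N$ is optimal.

**Theorem 2.** *Let $d\ge2$, $n,N\ge1$ and $t_j=jT/N$, and fix $x_0$, $r$ and positive variances $\Sigma_{ii}$. There are measurable payoff functions with values in $\{0,L\}$ such that every estimate $\bar V$ based on $\xi_1,\dots,\xi_n$ satisfies*
$$\sup_\Sigma\mathbf E|\bar V-V_0(\Sigma)|\ge c\,L\min\Big\{1,\frac{\operatorname{ll}(N)}{\sqrt n}\Big\}.$$
*The supremum is over the covariance matrices with the given diagonal.*

Thus, in the setting of these theorems, an option on any number of stocks needs no more data in the worst case than an option on two stocks, up to an absolute factor.

### 3.2 Application to exercise rules

Let $K$ be the smallest odd integer with $K\ge8\log(nN)$. Form $K$ disjoint blocks of $m=\lfloor n/K\rfloor$ observations, and let $\bar q_j(x)$ be the median of the $K$ estimates (2) computed from the blocks. Set $\epsilon=252L\operatorname{ll}(N)/\sqrt m$ and
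$$\hat\tau=\min\{j:\ f_j(X_{t_j})\ge\bar q_j(X_{t_j})-\epsilon\}.$$
Here $X$ is the true price process, independent of the data.

**Corollary 1.** *Under the assumptions of Theorem 1, for equidistant dates and $n\ge10K$,*
$$0\le V_0-\mathbf Ef_{\hat\tau}(X_{t_{\hat\tau}})\le c\,L\operatorname{ll}(N)\sqrt{\frac{\log(nN)}{n}} .$$

**Proof.** By Theorem 1 and Chebyshev's inequality, each block estimate misses $q_j(x)$ by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality the median does so with probability at most $e^{-K/8}\le1/(nN)$. Hence with probability at least $1-1/n$ we have $|\bar q_j-q_j|(X_{t_j})\le\epsilon$ for all $j$.

Put $S_j=\max\{f_j,q_j\}(X_{t_j})$ and $\tau^*=\min\{j:f_j(X_{t_j})\ge q_j(X_{t_j})\}$. On the above event, $\hat\tau\le\tau^*$ and $f_{\hat\tau}(X_{t_{\hat\tau}})\ge S_{\hat\tau}-2\epsilon$. Since $S_{\min\{j,\tau^*\}}$ is a martingale, $\mathbf ES_{\min\{\hat\tau,\tau^*\}}=V_0$. So the loss is at most $2\epsilon+L/n$. □

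### 3.3 Application to the historical covariance matrix

Now the variances are unknown too, and the payoffs may be unbounded. We assume that for some $\alpha_1,\dots,\alpha_d,\Lambda\ge0$ and all $j,x,x'$
$$|f_j(x)-f_j(x')|\le\sum_{i=1}^d\alpha_i|x_i-x_i'|+\Lambda\max_i|\log(x_i/x_i')|. \tag{5}$$

**Theorem 3.** *Consider model (1). Assume (5), and let $\beta\ge1$ satisfy $rT\le\beta$, $\max_i\Sigma_{ii}T\le\beta$ and $n\ge16\beta$. Then for arbitrary exercise dates*
$$\|V_0(\hat\Sigma)-V_0(\Sigma)\|_2\le c(\beta)\Bigg(\frac{\sum_i\alpha_ix_{0,i}}{\sqrt n}+\Lambda\sqrt{\frac{\log(2d)}n}+\Lambda\frac{\log(2d)}n\Bigg).$$
*The same bound holds if exercise is allowed at all times in $[0,T]$, provided that $f_t(x)\geq 0$ is continuous in $(t,x)$ and satisfies (5) for every $t$.*

Puts, calls and strangle spreads on the average of $d$ stocks satisfy (5) with $\alpha_i=1/d$ and $\Lambda=0$. For them the error is of order $n^{-1/2}$ times the initial value of the basket, however singular $\hat\Sigma$ is. This covers the option studied by Kohler and Krzyżak (2009), with any number of stocks in place of three. Puts on the maximum or minimum satisfy (5) with $\alpha_i=0$ and $\Lambda$ equal to the strike.

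### 3.4 Path-dependent options and diffusion models

In the setting of (3) we compare the statistical error with the sensitivity of the price to small changes of the volatility. For $\epsilon\le1/2$, an *$\epsilon$-perturbation* $C$ is a sequence of measurable maps $C_j$ from $(\mathbb R^d)^{j-1}$ to the symmetric $d\times d$ matrices with $\|C_j\|_F\le\epsilon$. Define recursively
$$\eta_j^C=\big(I+C_j(\eta_1^C,\dots,\eta_{j-1}^C)\big)^{1/2}\eta_j .$$
Let $V^C$ be the value (3) with $\eta^C$ in place of $\eta$, and let $\omega(\epsilon)=\sup_C|V^C-V|$.

**Theorem 4.** *Let $n\ge400$, $N\le n/\log n$ and $\epsilon_n=4\sqrt{\log n/n}$. Let $F_0,\dots,F_N$ be measurable with values in $[0,L]$. Then for all $d$ and $\Sigma$*
$$\mathbf E|\check V_n-V|\le\omega(\epsilon_n)+68\,L\,\epsilon_n^2\sqrt N\le c\,L\sqrt{\frac{N\log n}n}.$$

For $\Sigma=I$ the Frobenius error of $\hat\Sigma$ is of order $d/\sqrt n$. The first inequality says that $\check V_n$ behaves as if it were of order $\sqrt{\log n/n}$.

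As an application consider
$$dX_{i,t}=b_i(X_t)\,dt+a_i(X_t)\,d(\sigma W_t)_i\quad(i=1,\dots,d),\qquad X_0=x_0, \tag{6}$$
with known functions $a_i,b_i$ and unknown $\Sigma$. The price is $V^*=\sup_{\tau\le T}\mathbf Ef(X_\tau)$, with exercise in continuous time. Time and running averages can be included among the coordinates. We assume that for each $\varphi\in\{a_1,\dots,a_d,b_1,\dots,b_d,f\}$ there is a probability vector $p$, which may depend on $\varphi$, with
$$|\varphi(x_0)|\le\beta,\qquad|\varphi(x)-\varphi(x')|\le\beta\sum_lp_l|x_l-x_l'| . \tag{7}$$
This includes basket puts in local volatility models with Lipschitz coefficients. Let $N=\lfloor n/\log n\rfloor$ and $\delta=T/N$. Let $F_j(z_1,\dots,z_j)$ be $f$ evaluated at step $j$ of the Euler scheme for (6) with step size $\delta$ and noise increments $\sqrt\delta z_1,\dots,\sqrt\delta z_j$.

**Corollary 2.** *Assume (7), $0\le f\le\beta$, $\max_i\Sigma_{ii}\le1$ and $n\ge400$. Then for every $d$*
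$$\mathbf E|\check V_n-V^*|\le c(\beta,T)\sqrt{\frac{\log n}n}.$$

**Proof.** Here $c$ depends only on $\beta$ and $T$. By (7) and Minkowski's inequality, any two processes satisfy
$$\Big\|\sup_t|\varphi(Y_t)-\varphi(Y_t')|\Big\|_2\le\beta\max_i\Big\|\sup_t|Y_{i,t}-Y_{i,t}'|\Big\|_2, \tag{8}$$
where $t$ ranges over any fixed set of times. Let $y(t)=\max_i\mathbf E\sup_{s\le t}|X_{i,s}-x_{0,i}|^2$. Doob's inequality, applied to each coordinate, gives $y(t)\le c\int_0^t(1+y(s))ds$. By Gronwall's lemma $y(T)\le c$, and so $\mathbf E\sup_t\varphi(X_t)^2\le c$. Consequently
$$\max_i\mathbf E|X_{i,\tau'}-X_{i,\tau}|^2\le c\delta\quad\text{for stopping times }\tau\le\tau'\le\min\{\tau+\delta,T\}. \tag{9}$$
Restricting exercise to multiples of $\delta$ therefore changes $V^*$ by at most $c\sqrt\delta$.

Take $\eta_j=(W_{j\delta}-W_{(j-1)\delta})/\sqrt\delta$. Let $C$ be an $\epsilon_n$-perturbation and let $X^C$ be the Euler scheme driven by $\eta^C$. Write $R=(I+C_{l+1})^{1/2}$, and let $\sigma_i^\top$ be the $i$-th row of $\sigma$. In step $l+1$ the $i$-th coordinate of $X^C-X$ changes by
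$$\int_{l\delta}^{(l+1)\delta}\!\big(b_i(X_l^C)-b_i(X_t)\big)dt+\int_{l\delta}^{(l+1)\delta}\!\sigma_i^\top\Big[\big(a_i(X_l^C)-a_i(X_t)\big)R+a_i(X_t)(R-I)\Big]dW_t .$$
We have $|\sigma_i|\le1$ and $\|R-I\|_F\le\epsilon_n$. By (8), (9) and Doob's inequality, $D_j=\max_i\mathbf E\max_{l\le j}|X_{i,l}^C-X_{i,l\delta}|^2$ satisfies
$$D_j\le c\delta\sum_{l<j}(D_l+\delta+\epsilon_n^2).$$
Thus $D_N\le c(\delta+\epsilon_n^2)\le c\epsilon_n^2$.

By backward induction, $V^C$ does not change if all grid-valued stopping times of $W$ are allowed. Hence $|V^C-V^*|\le c\epsilon_n$ for every $C$, including $C=0$. This gives $|V-V^*|+\omega(\epsilon_n)\le c\epsilon_n$. Since $\epsilon_n\sqrt N\le4$, Theorem 4 yields the assertion. □

### 3.5 Remarks

**Remark 1.** Theorem 1 is false for the plug-in estimate. Take $\Sigma=I$, $r=1/2$, $x_0=(1,\dots,1)$, $T=N=1$ and $f_0=0$. Let $f_1$ be the indicator of
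$$\Big\{x:\Big|d^{-1}\sum_i(\log x_i)^2-1\Big|\le d^{-1/4}\Big\}.$$
Then $V_0(\Sigma)\to1$ as $d\to\infty$. In the plug-in model, given $B_1$, the log prices are independent and identically distributed with second moment $|B_1|^2/n+1/(2n)$. (The last summand disappears if the true $b$ is used.) This differs from one almost surely, so $\mathbf EV_0(\hat\Sigma)\to0$ for every fixed $n$.

**Remark 2.** The knowledge of the variances cannot be dropped from Theorem 1. Take $d=3$, $r=0$, $x_0=(1,1,1)$, $\Sigma_{11}=\Sigma_{22}=1$, $\Sigma_{12}=\varrho$ and $(\sigma W)_3=(\sigma W)_1+(\sigma W)_2$. Then $X_{3,t}=e^{-\varrho t}X_{1,t}X_{2,t}$. The option paying one if $X_{3,T}<X_{1,T}X_{2,T}$ has price $1_{\{\varrho>0\}}$, which cannot be estimated uniformly consistently.

**Remark 3.** For moderate $N$ the proof gives a better constant (see the second step in Section 4.3). For equidistant dates,
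$$\|\hat V_n-V_0\|_2\le\Big(2.3+\sqrt{(\log N)/2}\Big)L/\sqrt n .$$

**Remark 4.** The estimates are exact values of stopping problems in fitted models. If these are computed numerically, for instance by regression on simulated paths, the numerical error has to be added to our bounds. We make no claim about the cost of that step.

## 4 Proofs

### 4.1 A deterministic lemma

Let $A$ and $\hat A$ be nonnegative self-adjoint operators on real Hilbert spaces $\mathcal H$ and $\hat{\mathcal H}$. Let $J:\mathcal H\to\hat{\mathcal H}$ be a linear isometry which maps the domain $D(A)$ into $D(\hat A)$, and let $[\,\cdot\,]$ be a continuous seminorm on $\mathcal H$. Assume that for some $\kappa>0$
$$\langle z,(JA-\hat AJ)h\rangle\le\langle z,\hat Az\rangle+\kappa\langle h,Ah\rangle+\|z\|\,[h]\qquad(z\in D(\hat A),\ h\in D(A)). \tag{10}$$
Let $0=u_N<\dots<u_1=\ell$. Let $v:[0,\ell]\to\mathcal H$ and $\hat v:[0,\ell]\to\hat{\mathcal H}$ satisfy
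$$v(u)=e^{-(u-u_j)A}v(u_j),\qquad\hat v(u)=e^{-(u-u_j)\hat A}\hat v(u_j)\qquad(u_j\le u<u_{j-1}). \tag{11}$$

**Lemma 1.** *Put $z=\hat v-Jv$. If $z(0)=0$ and $\|z(u_j)\|\le\|z(u_j-)\|$ for $1\le j<N$, then*
$$\|z(\ell)\|\le\Big(2\kappa\int_0^\ell\langle v,Av\rangle\,du\Big)^{1/2}+\int_0^\ell[v]\,du .$$

**Proof.** On each open interval $(u_j,u_{j-1})$, the functions $v$ and $\hat v$ are continuously differentiable and take values in the domains of the operators. There $z'=-\hat Az+(JA-\hat AJ)v$, so (10) gives
$$\frac d{du}\|z\|^2\le2\kappa\langle v,Av\rangle+2\|z\|\,[v].$$
The jumps do not increase $\|z\|$. Hence for any $a>2\kappa\int_0^\ell\langle v,Av\rangle du$,
$$\|z(u)\|^2\le y(u):=a+2\int_0^u\|z(s)\|\,[v(s)]\,ds .$$
Then $(\sqrt y)'\le[v]$ almost everywhere, and integration yields the assertion. □

### 4.2 Results for Gaussian matrices and spheres

Let $n\ge10$. From now on $\mathcal H=L_2(\gamma)$, and $A=-\Delta+y\cdot\nabla$ is the Ornstein–Uhlenbeck operator. We write $h=\sum_{k\ge0}h_k$ for the orthogonal decomposition into Hermite polynomials of degree $k$. We use the following standard facts (cf. O'Donnell (2014), Chapter 11).

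* We have $Ah_k=kh_k$ and $\|\nabla h\|^2=\sum_kk\|h_k\|^2$.
* If $Y,Y'$ are jointly normal, each with distribution $\gamma$, and have cross-covariance $\rho I$, then $\mathbf Eh_k(Y)h_{k'}(Y')=1_{\{k=k'\}}\rho^k\|h_k\|^2$.
* Nelson's hypercontractive inequality states that $\sum_k\rho^k\|h_k\|^2\le\big(\int|h|^{1+\rho}d\gamma\big)^{2/(1+\rho)}$ for $0\le\rho\le1$.

Let $G$ be a Gaussian $d\times n$ matrix, and let $\theta$ be uniform on $S^{n-1}$ and independent of $G$. Let $\hat{\mathcal H}$ be the space of square integrable functions of $(G,\theta)$, and set
$$\hat A=-\frac{\Delta_S}{n-1},\qquad(Jh)(G,\theta)=h(G\theta).$$
Since $G\theta$ has distribution $\gamma$, the map $J$ is an isometry. The operator $\hat A$ acts on $\theta$ only. Its eigenvalues are $\lambda_l=l(l+n-2)/(n-1)$, $l\ge0$. The corresponding projections $\Pi_l$ onto the spherical harmonics of degree $l$ have bounded, rotation invariant kernels, and $\Pi_0$ is integration over $\theta$.

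Let $p_k(\theta)$ be the $k$-th power of the first coordinate of $\theta$, and let $\mu_k=\int p_k\,d\theta$. Then
$$\mu_0=1,\qquad\mu_1=0,\qquad\mu_{k+2}=\frac{k+1}{n+k}\,\mu_k. \tag{12}$$
Define
$$[h]^2=\sum_kk^2\mu_k\|h_k\|^2 .$$
Only even $k\ge2$ contribute. Along these $k$ the sequence $k^2\mu_k$ is nonincreasing, because $(k+2)^2(k+1)\le k^2(n+k)$ for $n\ge10$. Therefore
$$[h]^2\le\frac4n\sum_{k\ge2}\|h_k\|^2\le\frac2n\|\nabla h\|^2,\qquad[e^{-A}h]\le e^{-2}[h]. \tag{13}$$

**Lemma 2.** *The map $J$ sends $D(A)$ into $D(\hat A)$, and (10) holds with $\kappa=3/n$. Furthermore*
$$\|\Pi_0Jh\|^2=\sum_k\mu_k\|h_k\|^2\qquad(h\in\mathcal H). \tag{14}$$

**Proof.** For fixed unit vectors $\theta,\theta'$, the vectors $G\theta$ and $G\theta'$ have cross-covariance $(\theta\cdot\theta')I$. Integrating first over $G$ and using rotation invariance, we get
$$\langle Jh_k,\Pi_lJh_{k'}\rangle=1_{\{k=k'\}}\,w_{k,l}\,\|h_k\|^2,\qquad w_{k,l}:=(\Pi_lp_k)(e_1), \tag{15}$$
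where $e_1$ is the first unit vector. In particular $w_{k,l}\ge0$. Moreover $w_{k,l}=0$ for $l>k$, $\sum_lw_{k,l}=p_k(e_1)=1$ and $w_{k,0}=\mu_k$. This proves (14).

A homogeneous polynomial $p$ of degree $k$ satisfies $\Delta_Sp=\Delta p-k(k+n-2)p$ on the sphere. With $a_k=k(k-1)/(n-1)$ this gives $\hat Ap_k=(k+a_k)p_k-a_kp_{k-2}$, where the last term is absent for $k\le1$. Hence
$$\lambda_lw_{k,l}=(k+a_k)w_{k,l}-a_kw_{k-2,l}. \tag{16}$$
Summing (16) over $l$, first as it stands and then multiplied by $\lambda_l$, we obtain
$$\sum_l\lambda_lw_{k,l}=k,\qquad\sum_l\lambda_l^2w_{k,l}=k^2+2a_k\le2k^2 .$$
By (15), the second relation shows that $J$ maps $D(A)$ into $D(\hat A)$.

Next put $\rho_k=\sum_{l\ge1}w_{k,l}/\lambda_l$. Dividing (16) by $\lambda_l$ and summing over $l\ge1$ gives
$$(k+a_k)\rho_k\le1+a_k\rho_{k-2}.$$
We claim that $\rho_k\le D/k$ for $k\ge1$, where $D=(n-1)/(n-5)$. This holds for $k=1,2$, since $\rho_0=0$. For $k\ge3$ the induction step requires $1+a_kD/(k-2)\le D+a_kD/k$. This is true because
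$$1+\frac{2a_kD}{k(k-2)}\le1+\frac{4D}{n-1}=D .$$
As $\mu_k\le1/n$ for $k\ge1$, it follows that
$$\sum_{l\ge1}\frac{(k-\lambda_l)^2}{\lambda_l}\,w_{k,l}=k^2\rho_k-2k(1-\mu_k)+k\le k\Big(\frac4{n-5}+\frac2n\Big)\le\frac{10k}n. \tag{17}$$

Finally let $R=(JA-\hat AJ)h$. By (15),
$$\|\Pi_lR\|^2=\sum_k(k-\lambda_l)^2w_{k,l}\|h_k\|^2 .$$
Thus $\|\Pi_0R\|=[h]$, and
$$\langle z,R\rangle\le\|z\|\,[h]+\sum_{l\ge1}\Big(\lambda_l\|\Pi_lz\|^2+\frac{\|\Pi_lR\|^2}{4\lambda_l}\Big).$$
By (17) the sum is at most $\langle z,\hat Az\rangle+\frac{10}{4n}\langle h,Ah\rangle$. □

The next lemma is the source of the iterated logarithm.

**Lemma 3.** *Let $0\le h\le1$, and let $K\ge2$ be an even integer with $e^4K^2\le n$. Then*
$$[h]\le\frac{17K}{\sqrt n}\Big(\int h\,d\gamma+e^{-K}\Big).$$

**Proof.** Put $a=\max\{\int h\,d\gamma,e^{-K}\}$ and $y=e^4K^2/n\le1$. For $1\le k\le K$, hypercontractivity with $\rho=k/K$ gives
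$$\|h_k\|^2\le(K/k)^ka^{2/(1+k/K)}\le(K/k)^ka^{2-2k/K}\le(e^2K/k)^ka^2 .$$
By (12), $\mu_k\le(k/n)^{k/2}$. Therefore
$$\sum_{k\le K}k^2\mu_k\|h_k\|^2\le a^2\sum_{k=2,4,\dots}k^{2-k/2}y^{k/2}\le4ya^2 .$$
For $k>K$ we use (12) and $K/n\le e^{-4}$ to get
$$k^2\mu_k\le K^2\mu_K\le\frac{K^2}n\Big(\frac Kn\Big)^{K/2-1}\le ye^{-2K}\le ya^2 .$$
Since $\|h\|\le1$, we conclude that $[h]^2\le5ya^2$. It remains to note that $\sqrt5e^2<17$. □

### 4.3 Proof of Theorem 1

By time homogeneity it suffices to treat $j=0$. We may assume that $\Xi=\sigma G$. Fix $x$ and set
$$g_j(y)=f_j\big(x\cdot\exp(bt_j+\sqrt{t_j}\,\sigma y)\big),\qquad u_j=\tfrac12\log(T/t_j),\qquad\ell=u_1 .$$
Define $v$ and $\hat v$ by (11), by $v(0)=g_N$ and $\hat v(0)=Jg_N$, and by
$$v(u_j)=\max\{g_j,v(u_j-)\},\qquad\hat v(u_j)=\max\{Jg_j,\hat v(u_j-)\}\qquad(1\le j<N).$$
The proof has three steps.

*In the first step* we show, using only that $g_j\in L_2(\gamma)$,
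$$\|\hat q_{n,0}(x)-q_0(x)\|_2\le\Big(\frac6n\int_0^\ell\|\nabla v\|^2du\Big)^{1/2}+\int_0^\ell[v]\,du+\frac{\operatorname{sd}(v(\ell))}{\sqrt n}. \tag{18}$$

The sequence $W_{t_j}/\sqrt{t_j}$ is a Markov chain with marginal distribution $\gamma$ and transition operators $e^{-(u_j-u_{j+1})A}$. Likewise, $U_{t_j}/\sqrt{t_j}$ has uniform marginals and transition operators $e^{-(u_j-u_{j+1})\hat A}$. The payoffs in the two stopping problems are $g_j$ and $Jg_j$. Backward induction gives
$$q_0(x)=\int v(\ell)\,d\gamma,\qquad\hat q_{n,0}(x)=\Pi_0\hat v(\ell).$$
The map $J$ commutes with pointwise maxima, and $|\max\{a,s\}-\max\{a,s'\}|\le|s-s'|$. So Lemmas 1 and 2 bound $\|\Pi_0(\hat v(\ell)-Jv(\ell))\|$ by the first two terms in (18). By (14), $\|\Pi_0Jv(\ell)-q_0(x)\|$ is bounded by the third.

*In the second step* we show
$$\int_0^\ell\|\nabla v\|^2du\le L^2/2. \tag{19}$$

We have $0\le v\le L$, and $v$ jumps only upwards. Hence $\|L-v(u)\|^2$ does not increase at the jumps. Between the jumps its derivative is $-2\|\nabla v\|^2$. It starts at a value of at most $L^2$ and stays nonnegative, which proves (19).

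As $\operatorname{sd}(v(\ell))\le L/2$, the first and third terms in (18) add up to at most $2.3L/\sqrt n$. By (13), (19) and the Cauchy–Schwarz inequality, the second term is at most $L\sqrt{\ell/n}$. This proves Remark 3.

*In the third step* we improve the bound on the second term. Let $K$ be the smallest even integer with $K\ge2$ and $e^K\ge\ell$. Then $K\le3\operatorname{ll}(T/t_1)$. If $e^4K^2>n$, the error is at most $L\le e^2KL/\sqrt n$ and we are done. So assume $e^4K^2\le n$.

Set $v(u)=0$ for $u<0$, and define
$$h(u)=v(u)-e^{-A}v(u-1)\qquad(0\le u\le\ell).$$
The semigroup preserves positivity and $v$ jumps only upwards, so $0\le h(u)\le L$. The semigroup also preserves integrals with respect to $\gamma$, so
$$\int_0^\ell\!\!\int h(u)\,d\gamma\,du=\int_{\ell-1}^\ell\int v(u)\,d\gamma\,du\le L .$$
By (13), $[v(u)]\le[h(u)]+e^{-2}[v(u-1)]$. Integrating this inequality and applying Lemma 3 to $h(u)/L$, we get
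$$(1-e^{-2})\int_0^\ell[v]\,du\le\frac{17K}{\sqrt n}\big(L+L\ell e^{-K}\big)\le\frac{34KL}{\sqrt n}.$$
Thus the right-hand side of (18) is at most
$$\frac{(2.3+40K)L}{\sqrt n}\le\frac{42KL}{\sqrt n}\le\frac{126\,L\operatorname{ll}(T/t_1)}{\sqrt n}.$$

For equidistant dates the argument of $\operatorname{ll}$ is at most $N$. The remaining assertions follow by integration over $x$, from $|\hat V_n-V_0|\le|\hat q_{n,0}(x_0)-q_0(x_0)|$, and from the trivial bound $L$. □

### 4.4 Proof of Theorem 2

Let the first two stocks have correlation $\varrho$, and let all other correlations vanish. Then
$$Z_t=\frac1{\sqrt2}\Big(\frac{(\sigma W_t)_1}{\sqrt{\Sigma_{11}}}-\frac{(\sigma W_t)_2}{\sqrt{\Sigma_{22}}}\Big)$$
is a known function of $(t,X_t)$, and it is a Brownian motion with variance $(1-\varrho)t$. Put $\delta=1/(4\sqrt n)$. We compare $\varrho=0$ with $\varrho=1-e^{-2\delta}\le2\delta$.

The Kullback–Leibler divergence of the second distribution of the data from the first is $-\frac n2\log(1-\varrho^2)\le1/6$. By Pinsker's inequality their total variation distance is less than $1/2$. By Le Cam's two-point argument (cf. Tsybakov (2009), Chapter 2), the maximal expected absolute error of any estimate is at least one quarter of the difference of the two prices.

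For $\mathcal I\subseteq\{1,\dots,N\}$ and $z\in\mathbb R$, let the option pay $L$ at a date $j\in\mathcal I$ if $Z_{t_j}>e^z\sqrt{t_j}$, and nothing otherwise. Let $Y_j$ denote $Z_{t_j}/\sqrt{t_j}$ under $\varrho=0$, and set
$$H(z)=\mathbf P\Big\{\max_{j\in\mathcal I}Y_j>e^z\Big\}.$$
The two prices are $LH(z)$ and $LH(z+\delta)$. It remains to find $\mathcal I$ and $z$ with
$$H(z)-H(z+\delta)\ge c\min\{1,\delta\operatorname{ll}(N)\}. \tag{20}$$

Let $M$ be the largest integer with $(100M)^{M-1}\le N$. If $M\le6$, then $N$ is bounded by an absolute constant, and $\mathcal I=\{N\}$, $z=0$ gives (20).

Otherwise put $R=100M$ and $\mathcal I=\{1,R,\dots,R^{M-1}\}$. Then $(Y_j)_{j\in\mathcal I}$ is a stationary Gaussian autoregression with one-step correlation $R^{-1/2}$. Its divergence from $M$ independent standard normal variables is
$$-\frac{M-1}2\log(1-1/R)\le\frac1{200},$$
so the total variation distance is at most $1/20$.

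Let $\bar\Phi$ be the standard normal tail function, and define $a$ by $\bar\Phi(a)=1/M$. Then $a\ge1$ and $a^2\ge c\log M$. Since $N<(100(M+1))^M$, this gives $a^2\ge c\operatorname{ll}(N)$. Using $\bar\Phi(a+s)\le e^{-as}\bar\Phi(a)$ for $s\ge0$, we find
$$H(\log a)\ge1-e^{-1}-\tfrac1{20}>\tfrac12,\qquad H(\log a+2/a^2)\le M\bar\Phi(a+2/a)\le e^{-2}<\tfrac14 .$$
Cover the interval between these two arguments by $\lceil2/(a^2\delta)\rceil$ consecutive intervals of length $\delta$. On one of them the nonincreasing function $H$ drops by at least $\frac18\min\{1,a^2\delta/2\}$. This proves (20). □

### 4.5 Proof of Theorem 3

We use $\hat V_n$, defined with the true $b$, as an intermediate quantity.

*In the first step* we bound $\hat V_n-V_0$. Take $v$ as in Section 4.3 with $x=x_0$. Put $t=Te^{-2u}$ and $x(y)=x_0\cdot\exp(bt+\sqrt t\sigma y)$. Then
$$v(u)(y)=\sup_{\tau:\,t_\tau\ge t}\mathbf Ef_\tau\Big(x(y)\cdot\exp\big(b(t_\tau-t)+\sigma(W_{t_\tau}-W_t)\big)\Big).$$
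By optional stopping, each component of the exponential factor has expectation at most $e^\beta$. By (5), $v(u)$ is therefore locally Lipschitz, with
$$|\nabla v(u)(y)|\le\sqrt{\beta t/T}\,\Big(e^\beta\sum_i\alpha_ix_i(y)+\Lambda\Big).$$
The $L_2(\gamma)$ norm of $x_i(\cdot)$ is at most $e^{3\beta/2}x_{0,i}$. Hence
$$\operatorname{sd}(v(u))\le\|\nabla v(u)\|\le De^{-u},\qquad D=\sqrt\beta\Big(e^{5\beta/2}\sum_i\alpha_ix_{0,i}+\Lambda\Big).$$
Now (13) and (18) give $\|\hat V_n-V_0\|_2\le(\sqrt3+\sqrt2+1)D/\sqrt n$.

*In the second step* we couple the two fitted models. Let $B$ be an $n$-dimensional Wiener process independent of $\Xi$. For $t\ge t_1$ define
$$U_{t_1}=\sqrt{t_1}\,\frac{B_{t_1}}{|B_{t_1}|},\qquad dU_t=\frac1{\sqrt{n-1}}\Big(I-\frac{U_tU_t^\top}{|U_t|^2}\Big)dB_t .$$
Itô's formula gives $|U_t|^2=t$, so the equation has a unique strong solution. It also shows that $U_t/\sqrt t$ has generator $\Delta_S/(2t(n-1))$. This is Stroock's representation of spherical Brownian motion (cf. Hsu (2002), Section 3.3). Thus $U$ is the process of Section 2. It is a martingale and a Markov process with respect to the filtration of $B$.

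The martingale $M_t=U_t-B_t/\sqrt n$, $t_1\le t\le T$, has a rotation invariant distribution. Moreover
$$\mathbf E|M_T|^2=t_1\mathbf E\Big(1-\frac{|B_{t_1}|}{\sqrt{nt_1}}\Big)^2+(T-t_1)\Big(2-2\sqrt{1-1/n}\Big)\le\frac{2T}n, \tag{21}$$
where we used $(1-s)^2\le(1-s^2)^2$ for $s\ge0$.

*In the third step* we bound $\hat V_n-V_0(\hat\Sigma)$. With $\hat b_i=r-\hat\Sigma_{ii}/2$, the fitted processes are
$$\hat X_t=x_0\cdot\exp(bt+\Xi U_t),\qquad\tilde X_t=x_0\cdot\exp(\hat bt+\Xi B_t/\sqrt n).$$
All suprema below are over $t\in[t_1,T]$. The $i$-th log prices differ by at most
$$R_i=\tfrac T2|\hat\Sigma_{ii}-\Sigma_{ii}|+\sup_t|(\Xi M_t)_i| .$$
Given $\Xi$, both prices can be computed as suprema over the stopping times of $B$. So (5) implies
$$|\hat V_n-V_0(\hat\Sigma)|\le\sum_i\alpha_i\,\mathbf E\Big\{\sup_t(\hat X_{i,t}+\tilde X_{i,t})\,R_i\,\Big|\,\Xi\Big\}+\Lambda\,\mathbf E\Big\{\max_iR_i\,\Big|\,\Xi\Big\}. \tag{22}$$

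By (12), $\int e^{a\cdot\theta}d\theta\le e^{|a|^2/(2n)}$ for $a\in\mathbb R^n$. Doob's inequality therefore bounds the conditional second moments of $\sup_t\hat X_{i,t}$ and of $\sup_t\tilde X_{i,t}$ by $4x_{0,i}^2e^{2\beta+2T\hat\Sigma_{ii}}$. By Doob's inequality, rotation invariance and (21), that of $\sup_t|(\Xi M_t)_i|$ is at most $8T\hat\Sigma_{ii}/n$. Hence the $i$-th conditional expectation in the sum in (22) is at most
$$4x_{0,i}\,e^{\beta+T\hat\Sigma_{ii}}\Big(\tfrac T2|\hat\Sigma_{ii}-\Sigma_{ii}|+\sqrt{8T\hat\Sigma_{ii}/n}\Big).$$
Now $\hat\Sigma_{ii}$ is distributed as $\Sigma_{ii}\chi_n^2/n$, and $\mathbf Ee^{4T\hat\Sigma_{ii}}\le e^{8\beta}$ because $n\ge16\beta$. By the Cauchy–Schwarz inequality the last display has $L_2$ norm at most $c(\beta)x_{0,i}/\sqrt n$.

For the last term in (22), note that given $M_T$ the vector $\Xi M_T$ is distributed as $|M_T|\,\xi_1$. Doob's inequality and (21) yield
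$$\mathbf E\sup_t\max_i|(\Xi M_t)_i|^2\le\frac{8T}n\,\mathbf E\max_i|(\xi_1)_i|^2\le\frac{c\beta\log(2d)}n .$$
Bernstein's inequality for $\chi^2$ variables and a union bound give
$$\Big\|\max_iT|\hat\Sigma_{ii}-\Sigma_{ii}|\Big\|_2\le c\beta\Big(\sqrt{\frac{\log(2d)}n}+\frac{\log(2d)}n\Big).$$
Together with the first step, this proves the assertion for finitely many dates.

In continuous time, (5) makes $\sup_{0\le t\le T}f_t(X_t)$ integrable for every covariance matrix. Rounding stopping times upwards and using dominated convergence, we see that the prices on dyadic grids converge to the continuous-time price. Our bound does not depend on the grid, so Fatou's lemma completes the proof. □

### 4.6 Proof of Theorem 4

Write $\epsilon=\epsilon_n$. The assumptions imply $\epsilon\le1/2$, $N\le n/2$ and $N\epsilon^2\le16$. We begin with a result for one time step.

Let $h:\mathbb R^d\to\mathbb R$ be bounded and measurable, and let $\eta$ have distribution $\gamma$. Put $H=\mathbf E\{h(\eta)(\eta\eta^\top-I)\}$ and $C(h)=\epsilon H/\|H\|_F$, with $C(h)=0$ if $H=0$. Let $G'$ be a Gaussian $d\times m$ matrix with $m\ge n/2$, and define
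$$Ph=\mathbf Eh(\eta),\qquad P^\pm h=\mathbf Eh\big((I\pm C(h))^{1/2}\eta\big),\qquad\hat Ph=\int_{S^{m-1}}h(G'\theta)\,d\theta .$$

**Lemma 4.** *With $s=\operatorname{sd}(h)$ we have*
$$|P^\pm h-Ph|\le2\epsilon s,\qquad\mathbf E(\hat Ph-P^+h)_+\le2\epsilon^2s,\qquad\mathbf E(P^-h-\hat Ph)_+\le2\epsilon^2s .$$

**Proof.** The second Hermite component of $h$ is $h_2(y)=(y^\top Hy-\operatorname{tr}H)/2$. Hence $\|H\|_F^2=2\|h_2\|^2\le2s^2$.

Let $C$ be symmetric with $\|C\|_F=\epsilon$, and let $\psi$ be the density of $N(0,I+C)$ with respect to $\gamma$. Its first Hermite components are $\psi_0=1$, $\psi_1=0$ and $\psi_2(y)=(y^\top Cy-\operatorname{tr}C)/2$. Furthermore $\|\psi\|^2=\det(I-C^2)^{-1/2}\le(1-\epsilon^2)^{-1/2}$. Thus
$$\|\psi-1-\psi_2\|^2\le(1-\epsilon^2)^{-1/2}-1-\epsilon^2/2\le\epsilon^4 .$$
Taking $C=\pm C(h)$ gives
$$\big|P^\pm h-Ph\mp\tfrac\epsilon2\|H\|_F\big|\le\epsilon^2s, \tag{23}$$
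which is trivial if $H=0$. The first assertion follows.

By (14) with $m$ in place of $n$,
$$\hat Ph=Ph+\tfrac12\|H\|_F\,Q+R,\qquad\mathbf ER^2\le3s^2/m^2\le12s^2/n^2 .$$
Here $Q=\operatorname{tr}\big(H(G'G'^\top/m-I)\big)/\|H\|_F$, and $Q=0$ if $H=0$. Diagonalize $H$ and use that $\mathbf Ee^{a(\zeta^2-1)}\le e^{2a^2}$ for standard normal $\zeta$ and $|a|\le1/4$. This gives $\mathbf Ee^{zQ}\le e^{2z^2/m}$ for $|z|\le m/4$. With $z=m\epsilon/4\ge1$ we get
$$\mathbf E(\pm Q-\epsilon)_+\le z^{-1}e^{-z\epsilon+2z^2/m}\le e^{-m\epsilon^2/8}\le1/n .$$
Together with (23), this bounds both expectations in the lemma by $s(\epsilon^2+5/n)\le2\epsilon^2s$. □

We turn to the theorem. Assume $\Xi=\sigma G$ and put $g_j(y_1,\dots,y_j)=F_j(\sigma y_1,\dots,\sigma y_j)$. Define $v_N^\pm=g_N$ and
$$v_j^\pm(y_1,\dots,y_j)=\max\big\{g_j(y_1,\dots,y_j),\ P^\pm v_{j+1}^\pm(y_1,\dots,y_j,\cdot)\big\}.$$
This is the backward induction for the $\epsilon$-perturbation
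$$C_{j+1}(y_1,\dots,y_j)=\pm C\big(v_{j+1}^\pm(y_1,\dots,y_j,\cdot)\big).$$
Therefore
$$|v_0^\pm-V|\le\omega(\epsilon). \tag{24}$$
From now on all functions are evaluated at $y_j=G\vartheta_j$. These vectors are independent with distribution $\gamma$. Let $s_j^\pm=\operatorname{sd}\big(v_{j+1}^\pm(y_1,\dots,y_j,\cdot)\big)$.

*In the first step* we show
$$\mathbf E(\check V_n-v_0^+)_+\le2\epsilon^2\sum_{j<N}\mathbf Es_j^+,\qquad\mathbf E(v_0^--\check V_n)_+\le2\epsilon^2\sum_{j<N}\mathbf Es_j^-. \tag{25}$$

Let $\mathbf E_j$ denote conditional expectation given $G,\vartheta_1,\dots,\vartheta_j$. Then $\check V_n=\check v_0$, where $\check v_N=g_N$ and $\check v_j=\max\{g_j,\mathbf E_j\check v_{j+1}\}$.

Let the columns of $O$ be an orthonormal basis of the orthogonal complement of $\vartheta_1,\dots,\vartheta_j$, chosen as a measurable function of these vectors. Given $\vartheta_1,\dots,\vartheta_j$ and $y_1,\dots,y_j$, the matrix $G'=GO$ is a Gaussian $d\times(n-j)$ matrix. For $h=v_{j+1}^+(y_1,\dots,y_j,\cdot)$ we have $\mathbf E_jv_{j+1}^+=\hat Ph$, and hence
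$$(\check v_j-v_j^+)_+\le\mathbf E_j(\check v_{j+1}-v_{j+1}^+)_++(\hat Ph-P^+h)_+ .$$
Taking expectations, applying Lemma 4 conditionally and summing over $j$ gives the first inequality in (25). The second follows in the same way.

*In the second step* we show, for either sign (which we suppress),
$$\sum_{j<N}\mathbf Es_j\le17L\sqrt N. \tag{26}$$

Put $w_j=L-v_j\in[0,L]$, and let $P$ act on the last variable. By Lemma 4, $w_j\le Pw_{j+1}+2\epsilon s_j$. Therefore
$$w_j^2\le(Pw_{j+1})^2+4L\epsilon s_j=P(w_{j+1}^2)-s_j^2+4L\epsilon s_j\le P(w_{j+1}^2)-\tfrac12s_j^2+8L^2\epsilon^2 .$$
Taking expectations and summing gives $\sum_j\mathbf Es_j^2\le2L^2+16L^2N\epsilon^2\le258L^2$. The Cauchy–Schwarz inequality yields (26).

The first inequality of the theorem follows from (24), (25) and (26). For the second, the Kullback–Leibler divergence of $N(0,I+C)$ from $\gamma$ is at most $\|C\|_F^2/2$ whenever $\|C\|_F\le1/2$. By the chain rule and Pinsker's inequality, the distributions of $\eta^C$ and $\eta$ have total variation distance at most $\epsilon\sqrt N/2$. The sequence $\eta^C$ generates the same filtration as $\eta$, so the same stopping rules are available in both problems. Hence $\omega(\epsilon)\le L\epsilon\sqrt N/2$, which completes the proof. □
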